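# Boosting Weak Column Selection to Every Rank via Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive sampling algorithm of Paul, Magdon-Ismail and Drineas calls a rank-$k$ column selection algorithm repeatedly on a residual. We ask whether it turns one fixed, weak algorithm into an arbitrarily accurate one for every rank. It does, provided the weak algorithm reads only the best rank-$k$ approximation of its input. If the weak algorithm has approximation factor $\alpha$, then $t$ rounds give factor $1+O(\alpha r/t)$ for every rank $r\le t/(300\alpha)$, whatever the spectrum of the matrix. This rate is tight. The guarantee comes from a spectral norm bound that is linear in the effective dimension, with no logarithm. In particular, sampling each column from the top singular vector of the residual is optimal up to a constant factor. We also show that adaptive rank-$k$ leverage score sampling, with $k$ draws per round, reaches factor $1+\epsilon$ at rank $r\ge k$ after $O(r/\epsilon+k\log k)$ draws, which is again tight.

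## 1 Introduction

A data matrix $A\in\mathbb R^{m\times n}$ is often summarized by a few of its own columns, because columns keep the meaning of the original features. The summary is judged against $A_r$, the best rank-$r$ approximation of $A$.

**Column Subset Selection Problem, CSSP:** Given $r$ and $\epsilon$, choose a matrix $C$ of few columns of $A$ such that $\|A-CC^+A\|_F^2\le(1+\epsilon)\|A-A_r\|_F^2$.

In the worst case, $\Theta(r/\epsilon)$ columns are necessary and sufficient [2, 3]. Paul, Magdon-Ismail and Drineas [1] proposed to improve an existing CSSP-algorithm by calling it in rounds, each time on the part of $A$ that is still unexplained. They call this boosting.

In learning theory, boosting drives the error down by repeating a *fixed* weak procedure. We ask whether the same happens here. Suppose all we have is a CSSP-algorithm for rank one with approximation factor 100. Does running it in rounds solve CSSP for every $r$ and $\epsilon$, and with how many columns?

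The approximation guarantee alone is not enough. It becomes enough if the weak algorithm does not look at the tail of the SVD of its input. In that case $O(r/\epsilon)$ rounds suffice, and neither $r$ nor $\epsilon$ has to be known.

### 1.1 Notation

The columns of $A$ are $a_1,\dots,a_n$. For an index set $S$, the matrix $A_S$ holds the corresponding columns, $P_S=A_SA_S^+$, and $S+j$ means $S\cup\{j\}$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. The rank-$r$ truncated SVD is $X_r$, with ties broken by any fixed rule. For $\theta>0$, define the *tail* and the *effective dimension*

$$\tau_r(X)=\|X-X_r\|_F^2,\qquad d_\theta(X)=\sum_i\frac{\sigma_i^2(X)}{\sigma_i^2(X)+\theta}\le r+\frac{\tau_r(X)}{\theta}.\tag{1}$$

We omit the argument when $X=A$, and we assume $A\neq0$.

Let $V_r$ hold the top $r$ right singular vectors of $A$. For an orthogonal projector $P$, the matrix $(PA)_r$ is the best rank-$r$ Frobenius approximation of $A$ in the range of $P$. Therefore

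$$\|A-(PA)_r\|_F^2\le\|A-PA_r\|_F^2=\tau_r+\|(I-P)AV_r\|_F^2\le\tau_r+r\|A-PA\|_2^2.\tag{2}$$

### 1.2 Our Contribution: Weak Algorithms Become Strong

We analyze the algorithm of [1].

> **Algorithm 1: Adaptive Sampling [1].**
> **Input:** $A$, a CSSP-algorithm $\mathcal A$ for rank $k$ that returns at most $c$ columns, and a number of rounds $t$.
>
> Start with $S_0=\emptyset$ and $E^0=A$. For $\ell=1,\dots,t$:
> 1. Run $\mathcal A$ on $E^{\ell-1}$ to obtain an index set $J$.
> 2. Set $S_\ell=S_{\ell-1}\cup J$, $C=A_{S_\ell}$ and $E^\ell=A-(CC^+A)_{\ell k}$.
>
> **Output:** $C$.

If $E^{\ell-1}$ has rank at most $k$, we let $J$ index a basis of its columns. From then on $CC^+A=A$. Our upper bounds also hold for the untruncated residual $E^\ell=A-CC^+A$ of [2].

For an algorithm $\mathcal A$ with relative error $1+\epsilon_0<2$, the guarantee of [1] is

$$\mathbb E\|A-(CC^+A)_{tk}\|_F^2\le(1+\epsilon_0)\tau_{tk}+\epsilon_0\sum_{i=1}^{t-1}(1+\epsilon_0)^{t-i}\tau_{ik}.$$

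This is useful for a few rounds of an accurate algorithm. It cannot answer our question, because the term $\epsilon_0(1+\epsilon_0)^{t-1}\tau_k$ grows with $t$ and can be arbitrarily larger than $\tau_r$ for $r>k$.

The simplest case of our result is *singular vector pivoting*, where $k=c=1$: compute the top right singular vector $v$ of the residual, and choose column $j$ with probability $v_j^2$. The table compares column counts, with $d=d_\theta\ge2$.

| Sampling rule | Factor $1+\epsilon$ at rank $r$ | Squared spectral error $\theta$ |
|---|---|---|
| Rank-$r$ leverage scores [4, 5] | $O(r/\epsilon+r\log r)$ | – |
| Ridge leverage scores [6, 7] | $O((r/\epsilon)\log(r/\epsilon))$ | $O(d\log d)$ |
| Adaptive column norms [2, 8] | $O(r/\epsilon+r\sqrt{\log r})$ [9] | $\Omega(d\log d)$, Theorem 3(c) |
| **Singular vector pivoting** | $O(r/\epsilon)$ | $O(d)$ |

The general result applies to the following class.

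**Definition 1 (Tail-blind CSSP-algorithm).** A *tail-blind* algorithm for rank $k$ with factor $\alpha\ge1$ receives only $H=X_k$. It returns a random set $J$ of at most $c$ indices such that

$$\mathbb E\|X-X_JX_J^+X\|_F^2\le\alpha\,\tau_k(X)$$

for every $X$ that has $H$ as a best rank-$k$ approximation.

Singular vector pivoting is tail-blind with $\alpha=2$, by Lemma 4 below. Adaptive randomized pivoting on the top $k$ right singular vectors is tail-blind with $c=k$ and $\alpha=k+1$ [10].

**Theorem 1.** *Run Algorithm 1 for $t$ rounds with any tail-blind algorithm of factor $\alpha$. For every $\theta>0$,*

$$\Pr\left[\|A-CC^+A\|_2^2>\theta\right]\le\left(\frac{60\,\alpha\,d_\theta}{t}\right)^{t}.\tag{3}$$

*For every integer $r$ with $1\le r\le t/(300\alpha)$,*

$$\mathbb E\|A-CC^+A\|_2^2\le\frac{300\alpha}{t}\,\tau_r,\qquad \mathbb E\|A-(CC^+A)_r\|_F^2\le\left(1+\frac{300\alpha r}{t}\right)\tau_r.\tag{4}$$

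**Comments.**

1. After $\lceil300\alpha r/\epsilon\rceil$ rounds, with $\epsilon\le1$, Algorithm 1 is itself a relative error CSSP-algorithm for rank $r$ in the sense of [1]. When $c$ and $\alpha$ are constants, it uses the optimal $O(r/\epsilon)$ columns. By (2), the spectral bound is then optimal too.
2. No repetition is needed for high probability. Once $t\ge120\alpha d_\theta$, the failure probability is at most $2^{-t}$.
3. The weak algorithm may fail most of the time. If its error is at most $\alpha\tau_k(X)$ only with probability $p$, then squared spectral error $\theta$ is reached after $O(\alpha d_\theta/p)$ rounds in expectation.
4. Singular vector pivoting tolerates crude singular vectors. In each round, take any unit $u$ orthogonal to $C$ with $\|A^Tu\|^2\ge\frac12\|A-CC^+A\|_2^2$, even an adversarial one, and sample $j$ proportionally to $(a_j^Tu)^2$. The squared spectral error then exceeds $2\theta$ with probability at most $(16e\,d_\theta/t)^t$.

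Comments 3 and 4 are proved at the end of Section 2.

Theorem 1 gives no credit for a larger $k$. For leverage score sampling, called ADP-LVG in the experiments of [1], we obtain the full gain. Here each round makes $c$ independent draws with probabilities $\Pi_{jj}/k$, where $\Pi$ projects onto the top $k$ right singular vectors of the residual.

**Theorem 2.** *Run Algorithm 1 with leverage score sampling and $c\ge k$. Let $k\le r<\operatorname{rank}(A)$ and $0<\epsilon\le1$. The expected number of rounds until $\|A-(CC^+A)_r\|_F^2\le(1+\epsilon)\tau_r$ is*

$$O\left(\frac{r}{\epsilon k}+\log k\right).$$

For $c=O(k)$, including the choice $c=2k$ in [1], this amounts to $O(r/\epsilon+k\log k)$ draws. At $k=r$ we recover the one-round count. For $k\le r/\log r$ the logarithm disappears.

The term $k\log k$ is necessary. A diagonal matrix with $k$ dominant entries requires all $k$ of those columns, and a draw hits a given column with probability at most $1/k$. This is the coupon collector's problem.

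Lastly, we show the limits of Theorem 1.

**Theorem 3.**

*(a) The rate is tight. For each $\alpha\ge2$ there is a tail-blind algorithm with $k=c=1$ and factor $\alpha$ such that, for all $t\ge r\ge1$, some $A$ with $\tau_r>0$ forces*

$$\|A-CC^+A\|_2^2\ge\frac{\alpha}{8t}\tau_r,\qquad\|A-CC^+A\|_F^2\ge\left(1+\frac{\alpha r}{16t}\right)\tau_r.$$

*(b) Tail-blindness cannot be dropped. For all $k$ and $\epsilon_0>0$, there are a rank-$k$ CSSP-algorithm with relative error $1+\epsilon_0$ and a matrix $A\ne0$ for which $CC^+A=0$ in every round.*

*(c) Column norms cannot replace singular vectors. For each $r$ there is a matrix with $d_1\le2r$ on which adaptive norm-squared sampling, with one column per round, needs $\Omega(r\log r)$ rounds in expectation to reach spectral error $1$.*

### 1.3 Related Work

Norm-squared sampling is due to [11], and it was made adaptive in [2, 12]. With one column per round it is now called randomly pivoted QR, or randomly pivoted Cholesky [8]. Its recent analyses [9, 13] concern the Frobenius error and rest on determinant identities. Epperly [14] asks whether it reaches spectral error $\theta$ in roughly $d_\theta$ steps. Theorems 1 and 3(c) show that it must lose a logarithm there, while singular vector pivoting loses none.

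Besides [1], the closest work is that of Grigori and Xue [15]. They extend a selection in stages of $k_1,k_2,\dots$ columns and prove the factor $\prod_i(1+k_i)$ at rank $\sum_ik_i$. In both papers the target rank keeps pace with the rounds, and the loss compounds. We let the target rank grow more slowly, and the factor then tends to one. Singular vector pivoting is a randomized form of the rule of Chan and Hansen [16], who pivot on the largest entry of $v$.

The existence of small sets with our guarantees is known. Volume sampling [17] and the algorithm of [3] solve CSSP with $O(r/\epsilon)$ columns. Sets of $O(d_\theta)$ columns with squared spectral error $\theta$ follow from barrier methods [18, 19]. These constructions are tuned to a given budget or threshold. What is new here is that an arbitrary weak tail-blind algorithm finds such sets at all scales.

Our proof borrows the rescaling behind ridge leverage scores [6], and Lemma 4 adapts the error doubling lemma of [8]. We have not seen the potential function of Lemma 1 elsewhere.

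## 2 Proof of Theorem 1

The residual norm is a poor measure of progress, because it can stay nearly constant for many rounds. We use a potential function instead. It appears only in the analysis.

**Lemma 1.** *Fix $\theta,\gamma>0$ and an index set $T$, and let $d=d_\theta(A-P_TA)$. There is a function $\Phi$ on index sets, non-increasing under inclusion, with $1\le\Phi\le e^{\gamma d}$, such that for all $S\supseteq T$ and all $u$ with $A_S^Tu=0$,*

$$\sum_{j=1}^n(a_j^Tu)^2\,\Phi(S+j)\le\frac8\gamma\left(\|A^Tu\|^2+\theta\|u\|^2\right)\Phi(S).\tag{5}$$

*Proof.* Let $X=A-P_TA$, $M=XX^T+\theta I$ and $b_j=M^{-1/2}Xe_j$, so that $\sum_j\|b_j\|^2=d$. On $\mathbb R^4$ define

$$\phi(x)=\int_0^1\left(1-e^{-s\|x\|^2/2}\right)ds.$$

This function is smooth, takes values in $[0,1]$, and has bounded first and second derivatives. Its Laplacian is

$$\Delta\phi(x)=\int_0^1(4s-s^2\|x\|^2)e^{-s\|x\|^2/2}\,ds=\Big[2s^2e^{-s\|x\|^2/2}\Big]_0^1=2e^{-\|x\|^2/2}.$$

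Let $Q_S$ project onto the orthogonal complement of $\{b_j:j\in S\}$, and let $Z\in\mathbb R^{m\times4}$ have independent standard Gaussian entries. Set

$$h(Y)=\gamma\sum_{j:\,b_j\ne0}\|b_j\|^2\,\phi\!\left(\frac{Y^Tb_j}{\|b_j\|}\right),\qquad\Phi(S)=\mathbb E\,e^{h(Q_SZ)}.$$

Since $0\le h\le\gamma d$, we have $1\le\Phi\le e^{\gamma d}$. Indices with $b_j=0$ affect neither $\Phi$ nor (5), so we ignore them. Fix $S$ and write

$$F=e^{h(Q_SZ)},\qquad w_j=\exp\left(-\frac{\|Z^TQ_Sb_j\|^2}{2\|b_j\|^2}\right).$$

For a unit vector $y$ in the range of $Q_S$, decompose $Q_SZ=Z'+yx^T$, where $Z'=(Q_S-yy^T)Z$ and $x=Z^Ty$. The vector $x$ is standard Gaussian in $\mathbb R^4$ and is independent of $Z'$. For fixed $Z'$, the function $g(x)=h(Z'+yx^T)$ satisfies

$$\Delta g=2\gamma\sum_j(b_j^Ty)^2w_j\ge0.\tag{6}$$

We use this decomposition twice.

*First use: integration by parts.* Let $\psi=g-\|x\|^2/2$. Since $e^\psi$ and its derivatives decay rapidly,

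$$0=\int\Delta e^\psi=\int\left(\Delta g-4+\|\nabla\psi\|^2\right)e^\psi\ge\int(\Delta g-4)\,e^\psi.$$

Substitute (6) and average over $Z'$. For every unit $y$ in the range of $Q_S$, we get

$$\gamma\sum_j(b_j^Ty)^2\,\mathbb E[w_jF]\le2\Phi(S).\tag{7}$$

*Second use: the mean value inequality.* We claim that

$$\Phi(S+j)\le\Phi(S)\qquad\text{and}\qquad\Phi(S+j)\le4\,\mathbb E[w_jF].\tag{8}$$

If $Q_Sb_j=0$, then $Q_{S+j}=Q_S$ and $w_j=1$, so both hold. Otherwise take $y=Q_Sb_j/\|Q_Sb_j\|$. Then $Z'=Q_{S+j}Z$ and $w_j=e^{-s\|x\|^2/2}$, where $s=\|Q_Sb_j\|^2/\|b_j\|^2\le1$.

By (6), $\Delta e^g=(\Delta g+\|\nabla g\|^2)e^g\ge0$. So the mean of $e^g$ over any sphere centered at $0$ is at least $e^{g(0)}=e^{h(Z')}$. Both $w_j$ and the Gaussian density are radial in $x$. Hence $\mathbb EF\ge\Phi(S+j)$, and

$$\mathbb E[w_jF]\ge\mathbb E[w_j]\,\Phi(S+j)=(1+s)^{-2}\,\Phi(S+j).$$

This proves (8).

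Combining (7) and (8) gives $\sum_j(b_j^Ty)^2\Phi(S+j)\le(8/\gamma)\Phi(S)$. Now let $S\supseteq T$, $A_S^Tu=0$ and $u\ne0$. Then $X^Tu=A^Tu$. The unit vector $y=M^{1/2}u/\|M^{1/2}u\|$ satisfies

$$b_j^Ty=\frac{a_j^Tu}{\sqrt{\|A^Tu\|^2+\theta\|u\|^2}}\quad\text{for all }j.$$

In particular $y$ is in the range of $Q_S$, and (5) follows. ∎

Lemma 1 concerns vectors orthogonal to all chosen columns. The residual in Algorithm 1 is not orthogonal to them, because of the truncation. Write $E^\ell=R^\ell+W^\ell$, where

$$R^\ell=A-P_{S_\ell}A,\qquad W^\ell=P_{S_\ell}A-(P_{S_\ell}A)_{\ell k}.$$

For the untruncated residual, put $W^\ell=0$. We drop the superscript when the round is clear. The ranges of $R$ and $W$ are orthogonal, and projection does not increase singular values. Thus each $\sigma_i(R^\ell)$ is non-increasing in $\ell$, and

$$E^TE=R^TR+W^TW,\qquad\|W^\ell\|_2\le\sigma_{\ell k+1}(A),\qquad\|W^\ell\|_F^2\le\tau_{\ell k}.\tag{9}$$

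**Lemma 2.** *Take $\Phi$ from Lemma 1 with $T\subseteq S_\ell$ and $\gamma\ge16$. Suppose $\sigma_q^2(R^\ell)>\theta$, and let $\delta=\|W\|_2^2/\sigma_q^2(E)$. Let $v$ be a unit vector in the span of the top $q$ right singular vectors of $E$, and put $u(v)=R(E^TE)^+v$. If $S\supseteq S_\ell$ and $A_S^Tu(v)=0$, then*

$$\sum_jv_j^2\,\frac{\Phi(S+j)}{\Phi(S)}\le\left(\frac4{\sqrt\gamma}+2\delta\right)^2.$$

*The condition on $S$ always holds for $S=S_\ell$.*

*Proof.* Let $x=(E^TE)^+v$ and $u=Rx$. By (9), $v=A^Tu+z$ with $z=W^TWx$. We have $\|z\|\le\delta$, and so $\|A^Tu\|\le1+\delta$. Also

$$\|u\|^2\le\|Ex\|^2\le1/\sigma_q^2(E)\le1/\theta.$$

Consider the Euclidean norm with weights $\Phi(S+j)/\Phi(S)\le1$. In this norm $z$ has length at most $\delta$. By (5), $A^Tu$ has length at most $4(1+\delta)/\sqrt\gamma\le4/\sqrt\gamma+\delta$. The triangle inequality gives the bound. The last claim holds because $A_{S_\ell}^TR=0$. ∎

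So a column sampled from $v_j^2$ lowers the potential. The next lemma shows that every tail-blind algorithm does as well, up to the factor $\alpha$.

**Lemma 3.** *Let $H$ have rank $k<m$, let $v$ be a unit vector in its row space, and let $J$ be the output of a tail-blind algorithm of factor $\alpha$ on $H$. For all $f_1,\dots,f_n\in[0,\infty]$,*

$$\mathbb E\min_{j\in J}f_j\le\alpha\sum_{j:\,v_j\ne0}v_j^2f_j.$$

*Proof.* For an index set $B$, put $\eta=\sum_{j\in B}v_j^2$. It suffices to show $\Pr[J\subseteq B]\le\alpha\eta$. The lemma then follows by taking $B=\{j:f_j>s\}$ and integrating over $s\ge0$.

We may assume $\eta<1$. Let $g$ be $v$ with its entries in $B$ set to zero, and let $w=(I-H^+H)g$. Since $v$ is in the row space of $H$,

$$\|w\|^2\le\|g\|^2-(v^Tg)^2=\eta(1-\eta).$$

Choose a unit vector $p$ with $H^Tp=0$, and set

$$X=H+\zeta pw^T,\qquad z=p+\zeta(H^+)^Tg.$$

For small $\zeta>0$ we have $X_k=H$ and $\tau_k(X)\le\zeta^2\eta(1-\eta)$. Moreover $X^Tz=\zeta g$, so $z$ is orthogonal to the columns of $X$ indexed by $B$. Whenever $J\subseteq B$, it follows that

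$$\|X-X_JX_J^+X\|_F^2\ge\frac{\|X^Tz\|^2}{\|z\|^2}=\frac{\zeta^2(1-\eta)}{\|z\|^2}.$$

Definition 1 now gives $\Pr[J\subseteq B]\le\alpha\eta\|z\|^2$. The law of $J$ does not depend on $\zeta$, and $\|z\|\to1$ as $\zeta\to0$. ∎

The last lemma will control the error on the rare event in (3).

**Lemma 4.** *Let $v$ be the first right singular vector of $X\ne0$, let $v_j\ne0$, and let $P$ be an orthogonal projector whose range contains $Xe_j$. For $i\ge1$,*

$$\tau_{i-1}(X-PX)\le\tau_i(X)+\|(X-X_i)e_j\|^2/v_j^2.$$

*Proof.* Let $G=I-e_jv^T/v_j$. Then $(I-P)XG=(I-P)X$. Since $v^TG=0$, the matrix $X_iG$ has rank at most $i-1$. The left side is therefore at most $\|(X-X_i)G\|_F^2$. This equals the right side, because $(X-X_i)v=0$. ∎

**Proof of (3).** Write $d=d_\theta$. We may assume $t\ge60d$. Take $\Phi$ from Lemma 1 with $T=\emptyset$ and $\gamma=t/d$. Define

$$Y_\ell=\Phi(S_\ell)\,\mathbf 1\{\|R^\ell\|_2^2>\theta\},\qquad\delta_\ell=\min\{1,\sigma_{\ell+1}^2(A)/\theta\}.$$

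Since $\min\{1,x\}\le2x/(1+x)$, we have $\sum_{\ell\ge0}\delta_\ell\le2d$.

Let $\mathbb E_\ell$ denote expectation given the first $\ell$ rounds. If $Y_\ell=0$ or $\operatorname{rank}(E^\ell)\le k$, then $Y_{\ell+1}=0$. Otherwise, let $v$ be the top right singular vector of $E^\ell$. By (9), Lemma 2 applies with $q=1$ and $\delta\le\delta_\ell$. Monotonicity of $\Phi$, Lemma 3 and Lemma 2 give, in that order,

$$\mathbb E_\ell Y_{\ell+1}\le\mathbb E_\ell\min_{j\in J}\Phi(S_\ell+j)\le\alpha\sum_jv_j^2\,\Phi(S_\ell+j)\le\alpha\left(\frac4{\sqrt\gamma}+2\delta_\ell\right)^2Y_\ell.$$

The factor multiplying $Y_\ell$ is at most $(16\alpha/\gamma)e^{\sqrt\gamma\,\delta_\ell}$. Since $1\le\Phi\le e^{t}$,

$$\Pr\left[\|R^t\|_2^2>\theta\right]\le\mathbb EY_t\le\left(\frac{16\alpha}\gamma\right)^te^{t+2\sqrt\gamma\,d}=\left(16e^{1+2/\sqrt\gamma}\,\frac{\alpha d}t\right)^t.$$

For $\gamma\ge60$ we have $16e^{1+2/\sqrt\gamma}<60$, which proves (3).

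**Proof of (4).** Let $\tau=\tau_r$ and $t_0=t-r$, so $t_0\ge r$. For $\ell\ge t_0$, (9) gives

$$\tau_i(E^\ell)\le\|E^\ell-(R^\ell)_i\|_F^2\le\tau_i(R^\ell)+\tau.$$

Apply Lemma 4 with $X=E^\ell$ and $P=P_{S_{\ell+1}}$. Here $X-PX=R^{\ell+1}$, and the range of $P$ contains $Xe_j$ for each $j\in J$. Then apply Lemma 3 with $f_j=\|(X-X_i)e_j\|^2/v_j^2$, taking $f_j=\infty$ if $v_j=0$. We get $\mathbb E_\ell\,\tau_{i-1}(R^{\ell+1})\le(1+\alpha)\tau_i(E^\ell)$. This is also true if $\operatorname{rank}(E^\ell)\le k$, since then $R^{\ell+1}=0$. Hence

$$\mathbb E_\ell\left[\tau_{i-1}(R^{\ell+1})+\tau\right]\le(2+\alpha)\left(\tau_i(R^\ell)+\tau\right).$$

Use this for $i=r,r-1,\dots,1$ over the last $r$ rounds, starting from $\tau_r(R^{t_0})\le\tau$. Whatever happened in the first $t_0$ rounds,

$$\mathbb E_{t_0}\|R^t\|_F^2\le2(2+\alpha)^r\tau.\tag{10}$$

If $\tau=0$, we are done. Otherwise let $\theta=299\alpha\tau/t$. By (1) and $t\ge300\alpha r$, we have $60\alpha d_\theta/t_0\le1/2$. So by (3), $\|R^{t_0}\|_2^2>\theta$ has probability at most $2^{-t_0}$. Using (10) on that event, and $2+\alpha\le4^\alpha$,

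$$\mathbb E\|R^t\|_2^2\le\theta+2^{1+2\alpha r+r-t}\tau\le\theta+2^{-t/2}\tau\le\frac{300\alpha}t\tau.$$

The Frobenius bound follows from (2). ∎

**Proof of Comments 3 and 4.** For Comment 3, the proof of Lemma 3 shows that if $\alpha\eta<1$ and $\zeta$ is small, then every $J\subseteq B$ has error above $\alpha\tau_k(X)$. Thus $\Pr[J\not\subseteq B]\ge p$.

Take $\gamma=256\alpha$. All but $16\sqrt\alpha\,d$ rounds have $\delta_\ell\le1/(8\sqrt\alpha)$. In such a round, if $\|R^\ell\|_2^2>\theta$, Lemma 2 shows that $B=\{j:\Phi(S_\ell+j)>\Phi(S_\ell)/2\}$ has $\eta\le1/(2\alpha)$. So with probability at least $p$, either $\Phi$ halves or the error becomes zero. At most $\gamma d/\ln2$ halvings are possible, which gives the claim.

For Comment 4, while $\|R^\ell\|_2^2>2\theta$ we have $\|A^Tu\|^2>\theta$. By (5), each such round multiplies $\Phi$ by at most $16/\gamma$ in expectation. Take $\gamma=t/d$ as before. ∎

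It is worth seeing why $Z$ has four columns. The proof needs $\phi$ to be subharmonic for (8), and bounded to get $\Phi\le e^{\gamma d}$. Non-constant functions with both properties exist only in dimension three or more, and dimension four gives closed formulas.

## 3 Proof of Theorem 2

We use the standard drift bound. If a non-negative process starts at $x_0$ and falls by at least $a$ in conditional expectation at each step until it is stopped, then the expected number of steps is at most $x_0/a$.

**Lemma 5.** *Let $q\le k\le c$. Condition on the first $\ell_0$ rounds of leverage score sampling, and suppose $\sigma^2_{\ell_0k+1}(A)\le\theta/8$. The expected number of further rounds until $\sigma_q^2(R)\le\theta$ is at most $1+1280\,d_\theta(R^{\ell_0})/q$.*

*Proof.* Take $\Phi$ from Lemma 1 with $T=S_{\ell_0}$ and $\gamma=256$. At most one of the rounds being counted has $\operatorname{rank}(E)\le k$. Consider any other, and let $v^1,\dots,v^k$ be the top right singular vectors of $E$.

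A draw can be made by choosing a uniform label $i\le k$ and then choosing $j$ with probability $(v^i_j)^2$. Condition on which draws have label at most $q$, and let $N$ be their number. These draws are independent with law $\frac1q\sum_{i\le q}(v^i_j)^2$. This law is the same for every orthonormal basis of $\mathcal V=\operatorname{span}(v^1,\dots,v^q)$.

Reveal these draws one at a time. Let $S$ be the selected set after $s<q$ of them. The map $u(v)$ of Lemma 2 is linear, so $\{v\in\mathcal V:A_S^Tu(v)=0\}$ has dimension at least $q-s$. Choose a basis of $\mathcal V$ with $q-s$ vectors in this subspace. Since $\delta\le1/8$, the bound of Lemma 2 is at most $1/4$ for each of them. The next draw $j$ therefore satisfies

$$\mathbb E\ln\frac{\Phi(S)}{\Phi(S+j)}\ge\mathbb E\left[1-\frac{\Phi(S+j)}{\Phi(S)}\right]\ge\frac34\left(1-\frac sq\right).$$

Summing over $s<\min\{N,q\}$ gives at least $\frac38\min\{N,q\}$. The other draws cannot increase $\Phi$.

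Finally, $\min\{N,q\}$ is at least the number of distinct labels $i\le q$ that occur. That number has mean at least $(1-1/e)q$. So $\ln\Phi$ falls by at least $q/5$ per round in expectation, and the drift bound applies. ∎

We now prove Theorem 2 in three stages. Put $\tau=\tau_r$ and $\theta=\epsilon\tau/(8r)$. Each bound on the singular values of $R$ persists once it is reached.

**Stage 1: all but $k-1$ singular values become small.** After $\lceil65r/(\epsilon k)\rceil$ rounds,

$$\sigma^2_{\ell k+1}(A)\le\frac{\tau}{\ell k+1-r}\le\frac\theta8.$$

By (1), $d_\theta(R)\le9r/\epsilon$. Lemma 5 with $q=k$ gives $\sigma_k^2(R)\le\theta$ after $O(r/(\epsilon k))$ further rounds in expectation. At that point $\tau_{k-1}(R)\le r\theta+\tau\le2\tau$.

**Stage 2: the total error becomes $O(k)\tau$.** Suppose $\tau_{q-1}(R)\le b$, where $2\le q\le k$ and $b\ge2\tau$. Let $q'=\lceil q/2\rceil$ and $\theta'=b/q\ge\theta$. By (1), $d_{\theta'}(R)\le2q\le4q'$.

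Lemma 5 gives $\sigma_{q'}^2(R)\le b/q$ after $O(1)$ rounds in expectation, and then $\tau_{q'-1}(R)\le2b$. Start from $(q,b)=(k,2\tau)$ and repeat $\lceil\log_2k\rceil$ times. We reach $\|R\|_F^2\le4k\tau$.

**Stage 3: the excess error becomes $\epsilon\tau$.** Let $y=\|RV_r\|_F^2$, so that $\|R\|_F^2\le y+\tau$. By (2), it suffices to reach $y\le\epsilon\tau$.

Consider a round with $y>\epsilon\tau=8r\theta$, and let $y'$ be the next value. By (9) and Stage 1, $\|R(I-\Pi)\|_2^2\le\sigma_{k+1}^2(E)\le2\theta$. In the Frobenius inner product,

$$\langle RV_r,R\Pi V_r\rangle\ge y-\sqrt{2r\theta y}\ge y/2.$$

Let $j_1,\dots,j_c$ be the draws, and let $p_j=\Pi_{jj}/k$. As in [11, 12], form the unbiased estimate

$$\widetilde\Pi=\frac1c\sum_{i=1}^c\frac{e_{j_i}e_{j_i}^T\Pi}{p_{j_i}}.$$

It satisfies $\mathbb E\widetilde\Pi=\Pi$ and $\mathbb E\|R\widetilde\Pi\|_F^2\le(1+k/c)\|R\|_F^2\le2(y+\tau)$. The columns of $R\widetilde\Pi$ lie in the span of the enlarged $C$. For any $s\ge0$, therefore,

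$$\mathbb Ey'\le\mathbb E\|RV_r-sR\widetilde\Pi V_r\|_F^2\le y-sy+2s^2(y+\tau).$$

Taking $s=y/(4(y+\tau))$ gives

$$\mathbb Ey'\le y-\frac{y^2}{8(y+\tau)}.$$

This also holds if $\operatorname{rank}(E)\le k$, since then $y'=0$.

Let $\psi(x)=(x+\tau)/x^2$ and $g(y)=\int_0^y\psi(\max\{x,\epsilon\tau\})\,dx$. The function $g$ is non-negative, increasing and concave, so $\mathbb Eg(y')\le g(y)-1/8$. The expected length of this stage is at most

$$8g(4k\tau)\le8\left(1+\frac2\epsilon+\ln\frac{4k}\epsilon\right).$$

Adding the three stages and using $k\le r$ proves the theorem. ∎

## 4 Proof of Theorem 3

**Part (a).** Let $\beta=\alpha-1\ge\alpha/2$. Given the top right singular vector $v$, draw $\xi$ uniformly from $(0,1/\beta)$ and return the least $j$ with $\sum_{i\le j}v_i^2\ge\xi$. Column $j$ has probability at most $\beta v_j^2$. By Lemma 4 with $i=1$, this algorithm is tail-blind with factor $1+\beta=\alpha$.

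We modify the lower bound matrix of [2]. Let $N=8t^2$ and $\mu^2=(\beta-1)N/2$. The matrix $A$ consists of $r$ blocks on disjoint sets of coordinates. Each block has $N$ *noisy* columns $e_0+e_1,\dots,e_0+e_N$ and one *clean* column $\mu e_0$. All noisy columns of $A$ are listed before the clean ones. Projecting onto the $r$ copies of $e_0$ shows that $\tau_r\le rN$. Also $\tau_r>0$, because $\operatorname{rank}(A)>r$.

Suppose that only noisy columns have been chosen, with $s\le t\le N/2$ of them in a given block. The residual $f$ of $e_0$ in this block has $\|f\|^2=1/(s+1)$. The remaining columns have residuals $f+e_j$ and $\mu f$. Their Gram matrix is

$$\frac{gg^T}{s+1}+D,\qquad g=(1,\dots,1,\mu)^T,\quad D=\operatorname{diag}(1,\dots,1,0).$$

Its top eigenvalue $\lambda$ exceeds $1$, and the eigenvector is proportional to $(\lambda I-D)^{-1}g$. The noisy entries therefore carry at least the fraction

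$$\frac{N-s}{N-s+\mu^2}\ge\frac1\beta$$

of its squared norm. The same holds for combinations of such eigenvectors from tied blocks. By induction, the algorithm only ever chooses noisy columns.

Since $\|g\|^2\ge\beta N/2$, a block with $s$ chosen columns has squared spectral error at least $\beta N/(2(s+1))$. Its squared Frobenius error is at least $N-s+\beta N/(2(s+1))$. The counts $s_1,\dots,s_r$ sum to $t$, so

$$\sum_i\frac1{s_i+1}\ge\frac{r^2}{r+t}\ge\frac{r^2}{2t}.$$

Hence

$$\|R^t\|_2^2\ge\frac{\beta rN}{4t},\qquad\|R^t\|_F^2\ge rN-t+\frac{\beta r^2N}{4t}\ge rN\left(1+\frac{\beta r}{8t}\right).$$

Together with $\tau_r\le rN$ and $\beta\ge\alpha/2$, these give (a).

**Part (b).** Take any rank-$k$ algorithm with relative error $1+\epsilon_0$ and $c$ columns. Modify it as follows: if the input $X$ has $c$ zero columns and $\|X\|_F^2\le(1+\epsilon_0)\tau_k(X)$, return those columns. The guarantee is preserved. On $A=[I_r,\,0_{r\times c}]$ with $r\ge k(1+1/\epsilon_0)$, every round returns zero columns.

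**Part (c).** Let $A$ be diagonal, with $r$ entries equal to $\sqrt2$ and $2r^2$ entries equal to $1/\sqrt{2r}$. Then $d_1\le2r$. Spectral error $1$ requires all $r$ large columns. Let $L$ be the round in which the last of them is chosen.

During the first $r^2$ rounds, the residual has squared Frobenius norm at least $r/2$. If $i$ large columns remain, one of them is chosen with probability at most $4i/r$. So the harmonic number $H_i$ falls by at most $4/r$ per round in expectation, which gives $\mathbb EL\ge\frac r4H_r\Pr[L\le r^2]$. Also $\mathbb EL\ge r^2\Pr[L>r^2]$. One of the two probabilities is at least $1/2$, so $\mathbb EL\ge rH_r/8$. ∎

## 5 Conclusion

Adaptive sampling boosts in the learning-theoretic sense. Any tail-blind CSSP-algorithm with factor $\alpha$ at one rank reaches factor $1+\epsilon$ at rank $r$ within $O(\alpha r/\epsilon)$ rounds. This count is tight, and the approximation guarantee alone gives no such result. For leverage score sampling, adapting at a smaller rank removes the logarithm that one-round sampling must pay.

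Our results are theoretical, and the constants are not optimized. Does singular vector pivoting need only $(1+o(1))r/\epsilon$ columns as $\epsilon\to0$? The near-optimal algorithm of [3] reads the column norms of the tail, so Theorem 1 does not cover it. It would be interesting to know how much of the tail an algorithm may read and still be boosted.
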